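# The size of Progol's most-specific clause over arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract** Progol's search is bounded by a most-specific clause $\bot_i$ of variable depth $i$. The published bound on its cardinality is singly exponential in $i$, and fails when modes can have two inputs. This paper firstly corrects that bound and secondly determines the growth of $\log|\bot_i|$ for arithmetic background knowledge. We assume exact arithmetic on unbounded natural numbers, fix the example and let $i$ grow. With addition and multiplication, and an example whose input is 1, we prove $\log_2|\bot_i|\sim 2^i/\log^* i$, where $\log^*$ is the iterated logarithm. With decrement and multiplication, and an input of at least 2, we prove $\log_2|\bot_i|=\Theta(2^{i-\log^* i})$. The lower bounds extend to any family of clauses which cover the example and bound the same search under θ-subsumption.

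**Keywords:** Inductive logic programming, inverse entailment, most-specific clause, lower bounds, sums and products.

## 1 Introduction

Muggleton's Progol [10] generalises an example by constructing a clause $\bot_i$ and searching among the clauses which θ-subsume it. The cost of both steps is expressed in terms of $|\bot_i|$. Theorem 26 of [10] states that

$$|\bot_i|\le (r|M|j^+j^-)^{ij^+}, \tag{1}$$

where $M$ is the set of mode declarations, $r$ bounds the recall, and $j^+,j^-$ bound the numbers of inputs and outputs of a body literal. For fixed modes this says that $\log|\bot_i|=O(i)$.

Free term constructors give an easy counterexample to (1). Arithmetic, which supplies several of the examples in [10], is harder to analyse. Progol uses one variable for all expressions with the same value, so the size of $\bot_i$ depends on how often different computations give the same number.

This paper determines the effect of these coincidences. Let the example have largest input $g\ge2$, and let the background predicates be chosen from *dec*, *plus* and *mult* on the natural numbers. The results are as follows.

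| Background predicates | $\log_2\lvert\bot_i\rvert$ as $i\to\infty$ |
|---|---|
| any choice without *mult*, or *mult* alone | $O(i)$ |
| *dec* and *mult* | $\Theta(2^{i-\log^* i})$ |
| *plus* and *mult*, with or without *dec* | $(2+o(1))\,2^i\log_2 g\,/\log^* i$ |

The second row uses the arithmetic predicates of the factorial example in [10, Examples 17 and 23]. The third row also answers a question which can be put without logic. Start with $\{1\}$ and repeatedly adjoin all pairwise sums and products. After $i$ rounds the set has $2^{(1+o(1))2^i/\log^* i}$ elements.

Section 2 recalls the construction of $\bot_i$ and corrects (1). Section 3 reviews earlier estimates and outlines the argument. Upper bounds are proved in Section 4 and lower bounds in Sections 5 to 7. They are combined in Section 8. The standard results used are stated in Appendix A.

Logarithms are to base 2, and $\log^*n$ is the number of applications of $\log$ needed to bring $n$ down to at most 1. In the arithmetic results, implied constants may depend on the example.

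## 2 Most-specific clauses

Algorithm 40 of [10] works in rounds. As in the correctness proof given there, the inputs of each round are the terms found in earlier rounds.

**Definition 1 Construction of $\bot_i$.** *Let $V_0$ be the set of input terms of the example $e$. In round $d+1$ each body mode is called on every tuple of suitably typed inputs from $V_d$. Adding the outputs to $V_d$ gives $V_{d+1}$. The clause $\bot_i$ has head $e$ and a body consisting of the answers found in the first $i$ rounds, with each distinct input or output term replaced by its own variable.*

We assume that Progol's resolution bound does not cut these calls short. This is so for built-in predicates. For predicates defined by Horn clauses the bound can be chosen large enough for the given $i$, since it does not appear in (1).

### 2.1 Arbitrary background knowledge

Determinate clauses of fixed depth and arity are known to have polynomial size bounds [11, 3]. Cohen [2] obtains such a bound by composing one polynomial for each level of depth, which gives a doubly exponential dependence on depth. The same reasoning applies to Progol.

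**Remark 2 Worst-case cardinality.** *Suppose there are $\mu$ body modes and $e$ has at most $p$ inputs, with $p,\mu,r,j^+,j^-\ge1$. Put $v_0=p$ and $v_{d+1}=p+r\mu j^-v_d^{\,j^+}$. Then $|\bot_i|\le 1+r\mu v_{i-1}^{\,j^+}$ for $i\ge1$, and equality can hold.*

**Proof.** If $|V_d|\le v_d$, the first $d+1$ rounds make at most $\mu v_d^{\,j^+}$ distinct calls. Each has at most $r$ answers, and each answer has at most $j^-$ outputs. The bound follows by induction. For equality, take $p$ distinct constants as inputs. Define each body predicate by $r$ unit clauses in which every output is a fresh function symbol applied to the $j^+$ inputs. □

For $j^+=1$ this confirms (1). For $j^+\ge2$ the logarithm of the worst case has order $(j^+)^i$.

**Example 3 Pairing.** *Take the clause $pair(X,Y,[X|Y])\leftarrow$, the modes modeh(1,p(+any)) and modeb(1,pair(+any,+any,-any)), and the example $p(a)$. The sizes of $V_0,\dots,V_5$ are $1,2,5,26,677,458330$. Hence $|\bot_6|=1+458330^2>2\cdot10^{11}$, whereas (1) gives $4^{12}<2\cdot10^7$.*

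The error in [10] is in the induction step. Forming all input tuples multiplies the exponent by $j^+$, while the proof only adds $j^+$ to it.

### 2.2 Arithmetic background knowledge

**Definition 4 Arithmetic setting.** *The body modes are a subset of*

*modeb(1,dec(+nat,-nat)), modeb(1,plus(+nat,+nat,-nat)), modeb(1,mult(+nat,+nat,-nat)).*

*These compute $a-1$ for $a\ge1$, $a+b$ and $ab$ exactly on all natural numbers. The example is a fixed ground atom whose inputs form a non-empty set $V_0$ of natural numbers. We write $g=\max V_0$.*

If *plus* or *mult* is present, counting calls gives

$$|V_{i-1}|^2\le|\bot_i|\le4|V_{i-1}|^2. \tag{2}$$

It therefore suffices to estimate $|V_d|$. Until Section 8 we assume that $g\ge2$ and that *mult* is present. Put $w=\log g$. The largest element of $V_d$ is then $m_d=g^{2^d}$.

## 3 Counting numbers by depth

The size of the largest element gives $\log|V_d|\le w2^d+1$. In the other direction, the sum-product theorems of Erdős and Szemerédi [4] and Bourgain and Chang [1] give $\log|V_d|\ge c^d$ for some $c>1$ and large $d$ when *plus* is present. The theorem of Hanson, Roche-Newton and Zhelezov [6] on shifted product sets does the same for *dec*.

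A stronger bound with *plus* comes from parallel evaluation of polynomials. Applying the schemes of Maruyama [9] and Munro and Paterson [12] to base $g$ expansions gives $\log|V_d|\ge2^{d-O(\sqrt d)}$. These are the closest estimates known to us. The enumeration of arithmetic formulas in [5] concerns a different quantity, the number of formulas with a given value.

The following informal picture lies behind our proofs.

1. Multiplication can nearly double the information in a number at each round. This cannot continue indefinitely, because a very long product records only how often each factor occurs. Information present at depth $d$ must pass through an additive operation before a depth exponential in $d$. About $\log^* i$ such operations are needed on the way to depth $i$.
2. A decrement uses a round without doubling the information. Each therefore costs a factor of 2.
3. An addition can preserve the information in both summands if one is first shifted by a power of $g$. Computing that power uses part of the available depth. If $x$ is the information as a fraction of $\log m_d$, the best trade replaces $x$ by $x-x^2/2$. After $t$ steps this gives $x\sim2/t$.

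## 4 Upper bounds

Enlarging $V_0$ or adding a predicate only enlarges $V_d$. In this section we may therefore take $V_0=\{0,\dots,g\}$ and assume that *dec* is present.

**Definition 5 Factors and moments.** *Let $W_d=V_d\cup\{-1\}$ if plus is present, and $W_d=\{-1\}$ otherwise. Let $F_0=\{1,\dots,g\}$, and let $F_{d+1}$ consist of the positive numbers $a+b$ with $a\in V_d$ and $b\in W_d$. For $\lambda>0$ put*

$$\Phi_d(\lambda)=\sum_{n\in V_d}(n/m_d)^\lambda,\qquad \Psi_d(\lambda)=\sum_{f\in F_d}(f/m_d)^\lambda .$$

Note that $\Phi_d(\lambda)\ge1$. The next lemma bounds it by an Euler product, in the manner of Rankin's method for counting smooth numbers.

**Lemma 6 Products.** *Suppose $\nu_*\ge2$ and $\Psi_\nu(\lambda)\le2^{-\nu}$ for all $\nu\ge\nu_*$. Then for every $d$,*

$$\log\Phi_d(\lambda)\le1+(d+1)m_{\nu_*}.$$

**Proof.** Since $1\in V_d$, each positive element of $V_{d+1}$ either belongs to $F_{d+1}$ or is a product of two positive elements of $V_d$. By induction each positive $n\in V_d$ can be written $f_1\cdots f_k$, with $f_l\in F_{\nu(l)}$ and $\sum_l2^{\nu(l)}=2^d$. Consequently

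$$n/m_d=\prod_l f_l/m_{\nu(l)}.$$

Fix one such expression for each $n$. It uses each pair $(f,\nu)$ at most $2^d$ times, and the multiplicities of the pairs determine $n$. Writing $z_{f,\nu}=(f/m_\nu)^\lambda\le1$, we obtain

$$\Phi_d(\lambda)\le\prod_{\nu\le d}\ \prod_{f\in F_\nu}\left(1+z_{f,\nu}+\dots+z_{f,\nu}^{2^d}\right).$$

There are at most $\sum_{\nu<\nu_*}m_\nu\le m_{\nu_*}$ pairs with $\nu<\nu_*$. Each contributes a factor of at most $2^{d+1}$. Over the remaining pairs $\sum z_{f,\nu}\le1/2$, so together they contribute at most $\prod(1-z_{f,\nu})^{-1}\le2$. □

**Lemma 7 Sums.** *Let $0<x'<x<1$ with $x'\le1/2$. Put $\lambda=x/(1-x)$, $\lambda'=x'/(1-x')$, $m=m_d$ and $\Phi=\Phi_d(\lambda)$. Then*

$$|V_d|+1\le4\Phi m^x. \tag{3}$$

*Let $\delta=2x'-2x+x^2$ if plus is present, and $\delta=2x'-x$ otherwise. If $\delta>0$ then*

$$\Psi_{d+1}(\lambda')\le16(2+\log m)\,\Phi^2m^{-\delta}.$$

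**Proof.** For any $R>0$, at most $\Phi(m/R)^\lambda$ elements of $V_d$ are at least $R$. Taking $R=m^x$ gives $|V_d|\le m^x+1+\Phi m^x$, and hence (3). Thus $|W_d|\le4\Phi m^\xi$, where $\xi=x$ if *plus* is present and $\xi=0$ otherwise.

The set $F_{d+1}\subseteq[1,2m]$ is covered by at most $2+\log m$ intervals $[2R,4R)$ with $2R\in\{1,2,4,\dots\}$. Every element of $F_{d+1}$ in such an interval can be written $a+b$ with $a\in V_d$, $a\ge R$ and $b\in W_d$. The number of these elements is therefore at most

$$\min\{2R,\ 4\Phi^2m^{\lambda+\xi}R^{-\lambda}\}.$$

Put $\tau=(1+\lambda')/(1+\lambda)\in(0,1)$. The geometric mean of the two bounds, with weights $1-\tau$ and $\tau$, is at most $4\Phi^2m^{\tau(\lambda+\xi)}R^{-\lambda'}$.

Since $\lambda'\le1$, each element contributes at most $(4R/m^2)^{\lambda'}\le4R^{\lambda'}m^{-2\lambda'}$ to $\Psi_{d+1}(\lambda')$. The interval therefore contributes at most $16\Phi^2m^{\tau(\lambda+\xi)-2\lambda'}$. Finally,

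$$\tau(\lambda+\xi)-2\lambda'=(1+\lambda')\bigl(x+\xi(1-x)-2x'\bigr)=-(1+\lambda')\delta\le-\delta .$$

Summing over the intervals completes the proof. □

**Theorem 8 Upper bounds on $|V_d|$.** *If plus is present then $\log|V_d|\le(2+o(1))\,w2^d/\log^*d$. Otherwise $\log|V_d|=O(2^{d-\log^*d})$.*

**Proof.** For $t\ge3$ put $x_t=2/t$ in the first case and $x_t=2^{3-t}(1-1/t)$ in the second. Both sequences decrease, with $x_3=2/3$ and $x_4\le1/2$. Put $\lambda_t=x_t/(1-x_t)$. For $x=x_t$ and $x'=x_{t+1}$, the value of $\delta$ in Lemma 7 is respectively

$$\frac4{t^2(t+1)}\qquad\text{and}\qquad\frac{2^{3-t}}{t(t+1)}.$$

Both values are at least $4^{-t}$.

Let $\nu_3\ge6$ be a sufficiently large integer, and put $\nu_{t+1}=\lceil2w2^{\nu_t}\rceil+1$. Then $\nu_t\ge2t$. We show by induction on $t$ that

$$\Psi_\nu(\lambda_t)\le2^{-\nu}\quad\text{for all }\nu\ge\nu_t. \tag{4}$$

For $t=3$ we have $\lambda_3=2$. Since $F_\nu\subseteq[1,2m_{\nu-1}]$, it follows that $\Psi_\nu(2)\le8/m_{\nu-1}\le2^{-\nu}$.

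Assume (4) for $t$, and let $d\ge\nu_{t+1}-1$. Then $m_{\nu_t}\le2^{d/2}$ and $4^t\le d$. Lemma 6 gives

$$\log\Phi_d(\lambda_t)\le1+(d+1)2^{d/2}. \tag{5}$$

Lemma 7 now gives

$$\log\Psi_{d+1}(\lambda_{t+1})\le O(d2^{d/2})-2^d/d,$$

with an implied constant independent of $t$. This is at most $-(d+1)$ if $\nu_3$ was chosen large enough, which proves (4) for $t+1$.

For large $d$, choose $t$ with $\nu_{t+1}\le d<\nu_{t+2}$. By (3) and (5),

$$\log|V_d|\le x_tw2^d+O(d2^{d/2}).$$

There is a constant $c$ such that $\nu_{t+1}+c\le2^{\nu_t+c}$ for all $t$. Hence $\log^*\nu_t\le t+O(1)$, and so $t\ge\log^*d-O(1)$. Substituting in $x_t$ gives both bounds. □

## 5 Long products

For a set $P$ of positive integers, let $P^{(k)}$ be the set of products of $k$ elements of $P$, with repetition allowed. We first record the depth needed to form a product.

**Remark 9 Depth of a product.** *If $n_l\in V_{d_l}$ and $\sum_l2^{d_l}\le2^d$, then $\prod_ln_l\in V_d$.*

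**Proof.** By Kraft's inequality there is a binary tree whose $l$th leaf is at distance at most $d-d_l$ from the root. Multiply along this tree. □

If $P$ consists of primes, unique factorisation gives

$$|P^{(k)}|\ge(|P|/k)^k. \tag{6}$$

A similar bound holds whenever small primes account for little of a typical element. Given an integer $\ell\ge1$, let $\sigma(n)$ be the largest divisor of $n$ whose prime factors are all at most $2^\ell$.

**Lemma 10 Recovering the factors.** *Let $Q\subseteq[1,N]$ be a non-empty set of integers on which the mean of $\log\sigma(n)$ is at most $\Lambda$. Then for every $k\ge1$,*

$$\frac1k\log|Q^{(k)}|\ge\log|Q|-1-2\Lambda-\frac{\log k\,\log N}{\ell}.$$

**Proof.** At least half the elements of $Q$ have $\sigma(n)\le2^{2\Lambda}$. Consider the $k$-tuples of these elements with a given product. That product has at most $k\log N/\ell$ prime factors above $2^\ell$, counted with multiplicity.

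A tuple is determined by an assignment of these prime factors to its $k$ positions, together with the value of $\sigma$ at each position. So each product arises from at most $2^{2\Lambda k}k^{k\log N/\ell}$ tuples. There are at least $(|Q|/2)^k$ tuples in all. □

In each of the next two sections, a single additive operation produces a set to which Lemma 10 applies.

## 6 Addition and multiplication

In this section *plus* and *mult* are present, and *dec* is not used. The following remark is Estrin's scheme for evaluating a polynomial.

**Remark 11 Small multipliers.** *If $1\le u<g^{2^j}$ then $gu\in V_{2j+g}$.*

**Proof.** For $j=0$, add $u$ copies of $g$. For the step to $j+1$, write $u=u_1g^{2^j}+u_0$ with $0\le u_0,u_1<g^{2^j}$. Since $g^{2^j}\in V_j$, two further rounds give $gu=(gu_1)g^{2^j}+gu_0$, any zero summand being omitted. □

The next lemma first fixes a common divisor. It then averages prime power divisors over an arithmetic progression, following Chebyshev's classical method.

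**Lemma 12 Choice of multiplier.** *Let $A,A'$ be non-empty finite sets of positive integers. Suppose that for each integer $1\le u\le4^\ell$ the map $(a,b)\mapsto ua+b$ is one-one on $A\times A'$, with values at most $N$. Let $\Delta$ be the largest number of divisors of an integer in $[1,N]$, and let $\Lambda=\ell^2+2^{-\ell}\log N$. Then for some such $u$ the set $P=uA+A'$ satisfies, for all $k\ge1$,*

$$\frac1k\log|P^{(k)}|\ge\log(|A||A'|)-2\log\Delta-1-2\Lambda-\frac{\log k\,\log N}{\ell}.$$

**Proof.** Let $\alpha_\gamma$ and $\alpha'_\gamma$ be the proportions of $A$ and $A'$ divisible by $\gamma$. Each of $\sum_\gamma\alpha_\gamma$ and $\sum_\gamma\alpha'_\gamma$ is at most $\Delta$. Let $\pi_\gamma\le\alpha_\gamma\alpha'_\gamma$ be the proportion of pairs with greatest common divisor $\gamma$, and let $\pi=\max_\gamma\pi_\gamma$. By the Cauchy–Schwarz inequality,

$$1=\sum_\gamma\pi_\gamma\le\sqrt\pi\sum_\gamma\sqrt{\alpha_\gamma\alpha'_\gamma}\le\sqrt\pi\,\Delta.$$

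Thus for some $\gamma$ there are at least $|A||A'|/\Delta^2$ pairs $(\gamma a_0,\gamma b_0)\in A\times A'$ with $a_0,b_0$ coprime.

Fix one such pair and choose $u$ uniformly from $[1,4^\ell]$. A prime dividing $a_0$ never divides $ua_0+b_0$. For any other prime $q$, the probability that $q^\nu$ divides $ua_0+b_0$ is at most $q^{-\nu}+4^{-\ell}$, and is zero when $q^\nu>N$. Hence

$$\mathbb E\log\sigma(ua_0+b_0)\le\sum_{q\le2^\ell}\left(\frac{\log q}{q-1}+4^{-\ell}\log N\right)\le\Lambda,$$

where we used $\sum_{1\le n<2^\ell}1/n\le\ell$.

Some $u$ therefore makes the mean of $\log\sigma(ua_0+b_0)$ over all these pairs at most $\Lambda$. The numbers $ua_0+b_0$ are distinct. Apply Lemma 10 to the set $Q$ which they form, and note that $\gamma Q\subseteq P$. □

**Definition 13 Stage.** *A stage of quality $\eta\le1$ consists of positive integers $d,L,s$ with $d\le s$ and $L+1\le2^{d-1}$, and a set $P\subseteq V_d\cap[1,g^L)$, such that*

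$$\log|P^{(k)}|\ge\eta wkL\qquad\text{for }1\le k\le2^s.$$

*Its density is $x=L/2^d$.*

**Lemma 14 The next stage.** *There is a constant $C$ such that every stage with $\eta\ge1/2$ and $s$ sufficiently large in terms of $g$ yields a stage of quality $\eta-C/s$, with*

$$d'=d+s+1,\quad s'=\lfloor2^{s/8}\rfloor,\quad L'\ge2^s,\quad x'\ge x-\left(1+\frac1L\right)\frac{x^2}2 .$$

**Proof.** Put

$$k=2^s,\quad k'=k-(L+1)2^{s-d},\quad \ell=\lfloor2^{s/4}\rfloor,\quad L'=(k+k')L+2\ell .$$

Then $k'$ is an integer with $k/2\le k'\le k$. Let $A=g^{kL}P^{(k')}$ and $A'=P^{(k)}$, and consider any integer $1\le u\le4^\ell$.

*Depth.* Remark 11 with $j=\lceil s/4\rceil+2$ gives $gu\in V_s$ for large $s$. Each element of $uA$ is the product of $gu$, of $kL-1$ copies of $g$, and of $k'$ elements of $P$. Since

$$2^s+kL+k'2^d=2^{d+s},$$

Remark 9 gives $uA\subseteq V_{d+s}$. It also gives $A'\subseteq V_{d+s}$. Hence $uA+A'\subseteq V_{d'}$.

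*Size.* Elements of $A$ are multiples of $g^{kL}$, and elements of $A'$ are less than $g^{kL}$. So $ua+b$ determines $b$, and then $a$. Also $a+b<g^{(k+k')L}$, which gives $ua+b<g^{L'}$.

*Quality.* Apply Lemma 12 with $N=g^{L'}$ to obtain $P'=uA+A'$. We have

$$\log(|A||A'|)\ge\eta w(L'-2\ell).$$

Since $L'\ge2^s$, the divisor bound gives $\log\Delta=O(wL'/s)$. Moreover $\ell^2\le2^{-s/2}L'$ and $s'/\ell=O(2^{-s/8})$. For products of at most $2^{s'}$ factors, every loss in Lemma 12 is therefore $O(wL'/s)$, as is the term $2\ell w$. This gives the stated quality.

*Parameters.* For large $s$ we have $d'\le2s+1\le s'$. Also $L'+1\le2k(L+1)\le2^{d'-1}$. Finally,

$$x'\ge\frac{(k+k')L}{2k2^d}=x\left(1-\frac{L+1}{2^{d+1}}\right)=x-\left(1+\frac1L\right)\frac{x^2}2 .\qquad\Box$$

**Theorem 15 Lower bound with addition.** *If plus and mult are present then $\log|V_d|\ge(2-o(1))\,w2^d/\log^*d$.*

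**Proof.** Fix $0<\epsilon<1/2$. For a large integer $j$ put $L_0=2^j$ and $d_0=s_0=2j+g$. Let $P_0$ consist of the numbers $gq$ with $q<g^{L_0-1}$ prime. By Remark 11, Chebyshev's bound and (6), this is a stage of quality $1-O(j/2^j)$.

Apply Lemma 14 repeatedly to obtain stages indexed by $t$. Since $s_{t+1}\ge2s_t$, the total loss of quality is at most $2C/s_0$. For $j$ large enough, every stage has quality at least $1-\epsilon$.

Put $z_t=1/x_t>2$ and $\beta_t=(1+1/L_t)/2\le1$. Then $\beta_t\to1/2$, and Lemma 14 gives

$$z_{t+1}\le z_t+\frac{\beta_t}{1-\beta_t/z_t}.$$

The increment is always at most 2. It is at most $1/2+\epsilon$ whenever $t$ and $z_t$ both exceed a suitable constant. Hence $z_t\le(1/2+\epsilon)t+O_\epsilon(1)$.

For large $d$, choose $t$ with $d_t\le d<d_{t+1}$. Then $k=2^{d-d_t}\le2^{s_t}$ and $P_t^{(k)}\subseteq V_d$, so

$$\log|V_d|\ge(1-\epsilon)w2^d/z_t .$$

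If $j$ is large then $s_{t+1}/16\ge2^{s_t/16}$ for all $t$. Since $d>s_{t-1}$, it follows that $t\le\log^*d+1$. Therefore

$$\liminf_{d\to\infty}\frac{\log|V_d|\,\log^*d}{w2^d}\ge\frac{1-\epsilon}{1/2+\epsilon}.$$

Letting $\epsilon$ tend to 0 completes the proof. □

## 7 Decrement and multiplication

Without addition we cannot use Remark 11 to supply a whole interval of multipliers. Instead we assemble a random multiplier from sets built earlier in the construction, and control its residues by the large sieve. Write $Z_j=2^{2^j}$.

**Lemma 16 Multipliers from dense sets.** *Let $2^J\ge10\ell$. For $1\le j\le J$ let $U_j\subseteq[1,Z_j]$ be a set of at least $Z_j^{9/10}$ integers. Let $u$ be the product of $2J$ independent numbers, two drawn uniformly from each $U_j$. If $a\ge2$ is an integer and $ua\le N$ always, then*

$$\mathbb E\log\sigma(ua-1)=O(\ell^2+2^{-\ell}\log N),$$

*with an absolute implied constant.*

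**Proof.** Let $G(T)$ be the sum of $|\mathbb E\chi(u)|$ over the primitive Dirichlet characters $\chi$ with modulus in $[2,T]$. For $2\le T\le2^{5\ell}$, take the least $j$ with $Z_j\ge T^2$. Then $1\le j\le J$ and $Z_j<T^4$. Independence and multiplicativity give

$$|\mathbb E\chi(u)|\le\Bigl|\frac1{|U_j|}\sum_{n\in U_j}\chi(n)\Bigr|^2.$$

By the large sieve,

$$G(T)\le(Z_j+T^2)/|U_j|\le2Z_j^{1/10}\le2T^{2/5}.$$

Let $n\le2^{5\ell}$ be a power of a prime $q$. Orthogonality of characters and $\varphi(n)\ge n/2$ give

$$\Pr[n\mid ua-1]\le\frac2n\Bigl(1+\sum_{\chi\ne\chi_0}|\mathbb E\chi(u)|\Bigr), \tag{7}$$

where the sum is over the non-principal characters modulo $n$. Each of these equals, as a function on the integers, a primitive character whose modulus is a power of $q$ in $[q,n]$. The sum is thus at most $G(n)$, and

$$\Pr[n\mid ua-1]\le6n^{-3/5}. \tag{8}$$

The required expectation is the sum of $\log q\cdot\Pr[q^\nu\mid ua-1]$ over primes $q\le2^\ell$ and integers $\nu\ge1$. We split it into three parts.

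1. *Terms with $\nu=1$.* By (7), the probabilities for primes in $(T/2,T]$ sum to at most $(4/T)(T+G(T))\le12$. Taking $T=2,4,\dots,2^\ell$ shows that these terms contribute at most $12\ell^2$.
2. *Terms with $\nu\ge2$ and $q^\nu\le2^{5\ell}$.* By (8) these contribute $O(\sum_qq^{-6/5}\log q)=O(1)$.
3. *Terms with $q^\nu>2^{5\ell}$.* The largest power of $q$ not exceeding $2^{5\ell}$ is greater than $2^{4\ell}$. By (8) it divides $ua-1$ with probability at most $6\cdot2^{-12\ell/5}$. Higher powers of $q$ contribute only in this event, and then by at most $\log N$ in total. Summing over $q\le2^\ell$ gives $O(2^{-\ell}\log N)$. □

**Theorem 17 Lower bound with decrement.** *If dec and mult are present then $\log|V_d|=\Omega(2^{d-\log^*d})$.*

**Proof.** Let $j_0$ be a sufficiently large integer and put $j_{t+1}=\lfloor2^{j_t/8}\rfloor$. Repeated squaring followed by repeated decrement gives a constant $c$ such that $V_c$ contains all integers in $[1,Z_{j_0}]$. We construct sets

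$$P_t\subseteq V_{j_t+t+c}\cap[2,Z_{j_t}]$$

and numbers $\eta_t\in[9/10,1]$ such that

$$\log|P_t^{(k)}|\ge\eta_tk2^{j_t}\qquad\text{for }1\le k\le2^{j_{t+1}}. \tag{9}$$

For $P_0$ take the primes up to $Z_{j_0}$. Chebyshev's bound and (6) give $\eta_0=1-O(2^{-j_0/8})$.

Suppose $P_0,\dots,P_t$ have been constructed. For $j<j_0$ let $U_j$ be the set of all integers in $[1,Z_j]$. For $j_\tau\le j<j_{\tau+1}$ with $\tau\le t$, let $U_j=P_\tau^{(k)}$ with $k=2^{j-j_\tau}$. Remark 9 and (9) give

$$U_j\subseteq V_{j+\tau+c}\cap[1,Z_j],\qquad|U_j|\ge Z_j^{9/10}. \tag{10}$$

This also holds for $j<j_0$, with $\tau=0$. Now put

$$j'=j_{t+1},\quad\ell=2^{\lfloor j'/4\rfloor},\quad J=\lfloor j'/4\rfloor+4,\quad k'=2^{j'-j_t}-2^{J+2-j_t}.$$

As $j_0$ is large, we have $j_t<J+2<j'$, so $k'$ is an integer of at least 2. Let $A=P_t^{(k')}$. Its elements are all at least 4. Let $u$ be the random multiplier of Lemma 16.

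For $a\in A$, the number $ua$ is a product of factors each of which lies in $V_{j+t+c}\cap[1,Z_j]$ for some index $j$. The sum of $2^j$ over these factors is at most $2^{J+2}+k'2^{j_t}=2^{j'}$. Hence $ua\le Z_{j'}$, and $ua\in V_{j'+t+c}$ by Remark 9. One decrement gives

$$uA-1\subseteq V_{j'+t+1+c}\cap[2,Z_{j'}].$$

Average Lemma 16 over $a\in A$, with $N=Z_{j'}$. For some value of $u$, the mean of $\log\sigma$ on $P_{t+1}=uA-1$ is $O(2^{j'/2})$. For $k\le2^{j_{t+2}}$, Lemma 10 then gives

$$\frac1k\log|P_{t+1}^{(k)}|\ge\eta_t(2^{j'}-2^{J+2})-O(2^{j'/2})-\frac{j_{t+2}2^{j'}}\ell\ge\bigl(\eta_t-O(2^{-j'/8})\bigr)2^{j'}.$$

The implied constants are absolute. For large $j_0$ the losses, including that in $\eta_0$, therefore sum to less than $1/10$. This completes the construction.

Since $j_{\tau+1}/16\ge2^{j_\tau/16}$, the index $\tau$ in (10) is at most $\log^*j$. For large $d$ take $j=d-\log^*d-c$. Then $U_j\subseteq V_d$, and so $\log|V_d|\ge\frac9{10}2^{d-\log^*d-c}$. □

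## 8 Cardinality of $\bot_i$

**Theorem 18 Growth over arithmetic.** *In the setting of Definition 4, the following hold as $i\to\infty$.*

1. *If plus and mult are present, with or without dec, and $g\ge2$, then*
$$\log|\bot_i|=(2+o(1))\frac{2^i\log g}{\log^*i}.$$
*If instead $g=1$, then $\log|\bot_i|=(1+o(1))\,2^i/\log^*i$.*
2. *If the predicates are dec and mult, and $g\ge2$, then $\log|\bot_i|=\Theta(2^{i-\log^*i})$.*
3. *If mult is absent, or is the only predicate, then $\log|\bot_i|=O(i)$.*

*The same estimates hold for $\log|V_i|$.*

**Proof.** For $g\ge2$, the estimates for $V_i$ in cases 1 and 2 are Theorems 8, 15 and 17. If $g=1$ in case 1 then $\max V_1=2$, and we apply the result for $g=2$ one round later. By (2), $\log|\bot_i|=2\log|V_{i-1}|+O(1)$, which gives the estimates for $\bot_i$.

In case 3, without *mult* every element of $V_i$ is at most $g2^i$. With *mult* alone every element is a product of powers of the inputs with exponents at most $2^i$, so $|V_i|\le(2^i+1)^{|V_0|}$. In either case $|\bot_i|\le4|V_{i-1}|^2$. □

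One might hope to avoid the lower bounds by reducing $\bot_i$, or by dividing it into several smaller clauses. Neither reduces the total size.

**Corollary 19 No smaller bound for the search.** *In the arithmetic setting, let $\mathcal D$ be a finite family of definite clauses, each having a ground instance with head $e$ and a true body. Suppose that every subclause of $\bot_i$ in the depth-$i$ mode language with fewer than $2^i$ body literals θ-subsumes a member of $\mathcal D$. Then the members of $\mathcal D$ have at least $|\bot_i|-1$ body literals in total.*

**Proof.** Take a body literal of $\bot_i$. For each of its inputs which is not an input of the head, include the literal which first produced it, and continue recursively. Together with the head, and ordered by rounds, these literals form a clause $H$ in the mode language with at most $2^i-1$ body literals.

Thus $H\theta\subseteq D$ for some $D\in\mathcal D$ and substitution $\theta$. Let $D\theta'$ be the given ground instance. Then $\theta\theta'$ maps the head of $H$ to $e$ and its body to true facts. The predicates are functions, so by induction along the body each variable is mapped to the number for which it stands in $\bot_i$.

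Hence $D\theta'$ contains the fact from which the chosen literal was formed. Distinct body literals of $\bot_i$ come from distinct facts, and the bound follows. □

## 9 Conclusion

For fixed depth and arity, Progol's most-specific clause has size polynomial in the recall and the number of modes, as [10] intended. Its dependence on depth is doubly exponential once multiplication is combined with either decrement or addition and the example has an input of at least 2. In comparison with the order $2^i$ obtained for free binary constructors, all numerical coincidences together reduce $\log|\bot_i|$ by a factor of order $2^{\log^*i}$ with decrement, and of order only $\log^*i$ with addition. Corollary 19 shows that no other bounding clauses do better while retaining the same hypotheses.

The estimates are asymptotic, and do not predict clause sizes at Progol's default depth of 3. They also do not apply when numbers are confined to a finite range, or when literals are discarded because of a small fixed bound on hypothesis length.

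The upper bound relies on the fact that a sum of two natural numbers has hardly more digits than the larger summand. This fails for fractions. We leave open whether exact division over the rationals restores the full order $2^i$.

## Appendix A Standard results

**Kraft's inequality.** If natural numbers $a_1,\dots,a_k$ satisfy $\sum_l2^{-a_l}\le1$, there is a binary tree with $k$ leaves whose $l$th leaf is at distance at most $a_l$ from the root.

**Chebyshev's bound** [7, Theorem 7]. The number of primes below $N$ is $\Omega(N/\log N)$.

**Divisor bound** [7, Theorem 317]. If $\Delta$ is the largest number of divisors of an integer in $[1,N]$, then $\log\Delta=O(\log N/\log\log N)$.

**Large sieve** [8, Theorem 7.13]. For positive integers $Z,T$ and complex numbers $c_1,\dots,c_Z$,

$$\sum_{q\le T}\ \sum_{\substack{\chi\bmod q\\ \chi\text{ primitive}}}\Bigl|\sum_{n=1}^Zc_n\chi(n)\Bigr|^2\le(Z+T^2)\sum_{n=1}^Z|c_n|^2,$$

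where $q$ ranges over all positive integers up to $T$.
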